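# Polynomial-Time Bias Learning from Binary Labels in Smoothed Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter's model of bias learning shows that features shared by related tasks can be learnt from a moderate amount of data. It leaves open whether they can be found in a moderate amount of time. For a single task, even one hidden layer is hard to learn under cryptographic assumptions. We show that related tasks can remove this hardness, for every distribution of bounded inputs and with only binary labels. The shared network has constant depth and polynomially bounded weights. Its units may be ReLUs, maxout units of constant order, ramp sigmoids, or linear thresholds with an inverse-polynomial margin. Each task applies its own unknown monotone link to an affine function of all the hidden units. We assume that the output weights carry an inverse-polynomial Gaussian perturbation, that the average label of every input responds non-negligibly to a shift of the output thresholds, and that each training input can be labelled by a constant number of tasks. Under these assumptions a polynomial-time algorithm finds features from which a novel task is learnt with $O(k)$ examples, where $k$ is the number of hidden units and the accuracy and environment parameters are fixed. Learning one such task in isolation is as hard as learning DNF formulas.

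## 1. Introduction

A learner that meets many related tasks can use them to discover a good set of features. Baxter (2000) made this precise. If the tasks share $k$ neural-network features described by $b$ parameters, then $O(k+b/n)$ examples of each of $n$ tasks suffice, and features that fit enough tasks allow a novel task to be learnt from $O(k)$ examples.

These guarantees apply once good features have been found. Baxter proposed gradient descent, noted that it may reach only a local minimum, and set the question of computation aside. In his Section 1.1 he also raised the possibility that related tasks reduce running time as well as sample size. The obstacle is serious. A threshold network with one hidden layer can compute any DNF formula of comparable size, and DNF formulas are believed to be hard to learn by any method (Daniely & Vardi, 2021).

We show that an environment of tasks can overcome this obstacle. The network is worst-case, of constant depth, and built from units such as ReLUs or thresholds with a margin. The inputs have an arbitrary bounded distribution and are shared between tasks, as in Baxter's Section 3.3.4. Every output node is connected to all the hidden units, which for one hidden layer is the usual architecture. The distribution of the output weights is unknown. We require that it is *smoothed* by a little Gaussian noise, and that it is *sensitive*: for threshold outputs, every input lies near the decision boundary of a non-negligible fraction of the tasks. Informally, the conclusions are these.

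- Features containing all the hidden units, up to a common positive factor that depends on the input, can be learnt in polynomial time from binary labels.

- With these features a novel task can be learnt in polynomial time from a number of examples that is linear in $k$ and independent of the input dimension and the hidden weights.

- Unless DNF formulas are efficiently learnable, a task from such an environment cannot be learnt in polynomial time from its own examples alone.

There are two difficulties. Certain linear combinations of the labels approximate the hidden units, but we do not know which combinations they are. Moreover, they approximate the units only up to a factor $\rho(x)$, which depends on the whole network and on the unknown environment. Our algorithm searches for neither the combinations nor the factor. It predicts a few moments of the label vector, keeps the highest predicted moment positive semidefinite, and corrects the predictions until a fixed family of tests detects no error. The main theorem shows that *every* predictor passing these tests has learnt the hidden units.

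### 1.1 Related Work

- **Sample complexity of bias learning.** Baxter's bounds have been refined and extended by Maurer, Pontil, and Romera-Paredes (2016), Tripuraneni, Jordan, and Jin (2020), and Aliakbarpour et al. (2024), among others. For neural features, these results assume that an empirical risk minimization problem can be solved.

- **Networks with several outputs.** The closest algorithms known to us learn one hidden ReLU layer from real-valued *linear* outputs. Bakshi, Jayaram, and Woodruff (2019) do so for Gaussian inputs, and Ge, Kuditipudi, Li, and Wang (2019) for symmetric inputs. For arbitrary inputs, the algorithm of Bakshi et al. takes time exponential in $k$. Collins et al. (2024) treat binary tasks over threshold features with orthonormal weights and Gaussian inputs, using a number of tasks exponential in the number of features. These works recover the hidden weights or their span, which we do not attempt.

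- **Distribution-free learning of networks.** Goel and Klivans (2019) learn a single task in polynomial time when the hidden units are sigmoids with weights of constant norm. Rivest and Sloan (1988) learn circuits from a teacher who labels the intermediate concepts. Daniely (2026) allows an unknown hierarchy of labels, in which the first level is a simple function of the input and each later level is a simple function of earlier labels. His examples include random labels attached to each layer of a circuit of bounded fan-in. In our setting no label need be a simple function of the input, and the fan-in is unbounded.

- **Calibration.** Our update rule is that of multicalibration (Hébert-Johnson, Kim, Reingold, & Rothblum, 2018). We apply it to moments (Jung et al., 2021) and use mostly low-degree tests (Gopalan, Kim, Singhal, & Zhao, 2022). The treatment of an unknown monotone link follows ideas of Kalai and Sastry (2009) and Gollakota et al. (2023). The learner for novel tasks is an instance of defensive forecasting (Vovk, Takemura, & Shafer, 2005).

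- **Other borrowed tools.** Positive semidefinite moment tensors come from the sum-of-squares method (Lasserre, 2001), which Hazan and Ma (2016) used for improper dictionary learning. Lemma 1 is the identity of Brillinger (1982), with the roles of inputs and weights exchanged. The perturbation model is in the spirit of Spielman and Teng (2004).

What we believe to be new is the proof that calibration and positivity together force the hidden units to be learnt despite the unknown factor $\rho$, and the resulting polynomial-time guarantee.

### 1.2 Overview of the Paper

Section 2 defines the model and states the results. Section 3 gives the two algorithms and outlines why they work. Section 4 lists what remains open. The longer proofs are in the appendices. The main symbols are collected below.

| Symbol | Description | Section |
|---|---|---|
| $X,\ \mu$ | Input space and input distribution | 2.1 |
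| $\phi_i,\ \Phi$ | Hidden units and true feature vector | 2.1 |
| $k,\ s,\ r,\ W$ | Size, depth, order and weight of the network | 2.1 |
| $\alpha,\ \sigma,\ f$ | Output weights, link and mean label of a task | 2.2 |
| $Q,\ L,\ \rho$ | Environment, its parameter and its sensitivity | 2.2 |
| $n,\ m$ | Number of training tasks; examples of a novel task | 2.3, 2.4 |
| $\psi$ | Learnt feature map | 2.4 |
| $S,\ F$ | Label moments and their predictor | 3.2 |

## 2. The Model and the Main Results

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. The *weight* of a polynomial is the sum of the absolute values of its coefficients. All functions are assumed measurable, and running times count arithmetic operations.

### 2.1 The Shared Network

Let $X\subseteq[-1,1]^d$, and let $\mu$ be any distribution on $X$. Many common units choose their value from a short list of candidates. The following definition covers them together.

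**Definition 1.** *A* network of depth $s$, order $r$ and weight $W\ge1$ *consists of units $\phi_1,\dots,\phi_k\colon X\to[-1,1]$ arranged in $s$ layers, with the following property. Given a unit $\phi$, let $w=w(x)$ list the coordinates of $x$ and the values of all units in earlier layers. There are polynomials $\ell_1(w),\dots,\ell_r(w)$ (the* candidates*) and $q(w,z)$ (the* score*), each of degree at most $2r$ and weight at most $W$, such that for every $x\in X$ the value $\phi(x)$ is one of the $\ell_j(w)$, and*

$$q(w,\phi(x))-q(w,\ell_j(w))\ \ge\ |\phi(x)-\ell_j(w)|\qquad(j=1,\dots,r).\tag{1}$$

In the examples below, $t$ and the $t_j$ are affine functions of $w$.

| Unit | Value | Candidates | Score |
|---|---|---|---|
| ReLU | $\max(0,t)$ | $0,\ t$ | $z$ |
| Maxout | $\max(t_1,\dots,t_r)$ | $t_1,\dots,t_r$ | $z$ |
| Threshold, with $\lvert t\rvert\ge\gamma$ on $X$ | $\operatorname{sign}t$ | $-1,\ 1$ | $tz/\gamma$ |
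| Ramp sigmoid | $\max(-1,\min(1,t))$ | $-1,\ t,\ 1$ | $tz-z^2$ |

For the ramp, the left side of (1) is $(\phi-\ell)(t-\phi-\ell)$. Whenever $\ell\ne\phi$, the second factor has the sign of the first and has absolute value at least one.

ReLU and maxout units are rescaled to take values in $[-1,1]$. Candidates may be repeated, so different kinds of unit can be mixed. Threshold circuits with Boolean inputs and integer weights need no separate margin assumption, because $t$ can be replaced by $2t+1$.

The true feature vector is

$$\Phi(x):=\left(1,\ \phi_1(x)/\sqrt k,\ \dots,\ \phi_k(x)/\sqrt k\right).$$

Its coordinates are numbered from $0$, and $1\le\|\Phi(x)\|\le\sqrt2$.

### 2.2 The Environment

A *task* consists of a vector $\alpha\in\mathbb R^{k+1}$ and a nondecreasing *link* $\sigma\colon\mathbb R\to[-1,1]$. Its inputs have distribution $\mu$, and its label $y\in\{\pm1\}$ satisfies

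$$\mathbb E[y\mid x]=f(x):=\sigma(\alpha\cdot\Phi(x)).$$

The link $\sigma=\operatorname{sign}$ gives a noiseless threshold output, and $\sigma=\tanh$ gives logistic noise. Labels in $[-1,1]$ reduce to this case by random rounding. An *environment* is a distribution $Q$ over tasks.

**Definition 2.** *Let $L\ge1$. The environment is* $L$-smoothed *if $\mathbb E_Q\,\alpha\alpha^{\top}\preceq L^2I$ and*

$$\alpha=\alpha^\circ+g/L,$$

*where $(\alpha^\circ,\sigma)$ has any joint distribution and $g$ is an independent standard Gaussian vector. It is* $L$-sensitive *if, for every $x\in X$,*

$$\rho(x):=\frac{d}{du}\,\mathbb E_Q\,\sigma(\alpha\cdot\Phi(x)+u)\Big|_{u=0}\ \ge\ \frac1L .$$

For threshold outputs, $\rho(x)$ is twice the density of $\alpha\cdot\Phi(x)$ at zero. Both conditions then hold, for instance, when $\alpha\sim N(0,\Sigma)$ with $L^{-2}I\preceq\Sigma\preceq(L^2/\pi)I$.

For a second example, take any distribution of output weights of norm at most $a\ge1$, with links $\operatorname{sign}$ or $\tanh$. Add an independent $N(0,a^2)$ variable to the constant term, and then add $g/L$. The density of $\alpha\cdot\Phi(x)$ on $[-1,1]$ is $\Omega(1/a)$, so both conditions hold whenever $L$ exceeds a constant multiple of $a$.

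The perturbation matters because of the following identity.

**Lemma 1.** *In an $L$-smoothed environment, $\mathbb E_Q[Lg\,f(x)]=\rho(x)\Phi(x)$ and $\rho(x)\le L$ for every $x\in X$.*

*Proof.* Adding $u$ to $\alpha\cdot\Phi(x)$ has the same effect as adding $Lu$ to $g_0$. Differentiating the Gaussian density gives $\rho(x)=L\,\mathbb E_Q[g_0f(x)]\le L$. The component of $g$ orthogonal to $\Phi(x)$ has mean zero and is independent of $f(x)$. Hence $\mathbb E_Q[Lg\,f(x)]$ is a multiple of $\Phi(x)$, and coordinate $0$ shows that the multiple is $\rho(x)$. $\square$

### 2.3 Sampling

First, $n$ training tasks are drawn independently from $Q$. The learner may then repeatedly name at most $2r$ of them and receive a fresh input $x\sim\mu$ together with their labels. Labels of different tasks are independent given $x$. For ReLU and threshold networks this means four labels per input. A sample in which every task labels every input is of course sufficient.

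The learner knows $d,k,r,s,W$ and $L$. It is told nothing else about the network, $\mu$, $Q$ or the tasks.

### 2.4 Bias Learning in Polynomial Time

Throughout, $r$ and $s$ are constants, and the degrees of polynomial bounds may depend on them.

**Theorem 2.** *Consider a network as in Definition 1, any input distribution $\mu$, and an environment that is $L$-smoothed and $L$-sensitive. Let $0<\xi,\delta<1$. There is an algorithm that samples as in Section 2.3 and uses a number of tasks, a number of inputs and a running time polynomial in $d,k,W,L,1/\xi$ and $1/\delta$. It outputs a map $\psi\colon X\to\mathbb R^n$ with $\|\psi(x)\|\le1$, which can be evaluated in polynomial time. With probability at least $1-\delta$, there is a matrix $B$ with $\|B\|_{\mathrm{op}}\le2L$ such that*

$$\mathbb E_{x\sim\mu}\,\|B\psi(x)-\rho(x)\Phi(x)\|^2\le\xi^2.\tag{2}$$

*Proof.* See Appendix B. $\square$

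**Theorem 3.** *Let the environment be $L$-smoothed and $L$-sensitive, and let $0<\varepsilon<1$. Suppose that $\psi$ satisfies the conclusion of Theorem 2 with $\xi\le10^{-6}(\varepsilon/L^3)^4$. There is a polynomial-time algorithm that takes $\psi$ and*

$$m=O\!\left(k\,(L^3/\varepsilon)^{12}\right)$$

*independent examples of a novel task drawn from $Q$, and outputs $h\colon X\to[-1,1]$ with*

$$\mathbb E\,|h(x)-f(x)|\le\varepsilon.\tag{3}$$

*The expectation is over the task, its examples and $x\sim\mu$. The constant in the bound on $m$ is absolute.*

*Proof.* See Appendix C. $\square$

We make four remarks on these theorems.

1. By (3), the expected classification error of $\operatorname{sign}h$ is within $\varepsilon$ of the Bayes error. For fixed $L$ and $\varepsilon$, the number of examples has the same order $O(k)$ as Baxter's bound for a learner who is given the true features. The novel task need not share any of its examples with the training tasks.

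2. By (2), each hidden unit is approximately a ratio of two linear functions of $\psi$. The learner is improper: it finds neither $B$ nor the hidden weights.

3. There is no rank, independence or separation condition on the units. They may be repeated or strongly correlated, and $k$ may be much larger than $d$.

4. In a deep network, $\alpha^\circ$ may ignore the lower layers entirely. Only the perturbation has to reach them. In particular, the theorems apply to every constant-depth threshold circuit with Boolean inputs and polynomially bounded integer weights.

### 2.5 Comparison with Single-Task Learning

Daniely and Vardi (2021, Theorem 3.1) prove that, if local pseudorandom generators with every polynomial stretch exist, then DNF formulas with $d$ variables and $\omega(1)$ terms cannot be PAC learnt in polynomial time, even improperly. The next theorem shows that the other tasks are needed, and that our conditions on the environment cannot simply be dropped.

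**Theorem 4.** *Suppose that polynomial-size DNF formulas cannot be PAC learnt in polynomial time. Take threshold units, threshold outputs and $\varepsilon=\delta=1/50$. Then no algorithm with running time polynomial in $d,k,W$ and $L$ can do any of the following.*

1. *Achieve (3) from examples of the novel task alone, for all networks of depth one and all $L$-smoothed, $L$-sensitive environments.*
2. *Achieve (3), with probability $1-\delta$ over a training phase as in Section 2.3, for all networks of depth one and all $L$-smoothed environments, without sensitivity.*
3. *Achieve the same guarantee for all networks of depth two and all $L$-sensitive environments in which the perturbation is applied only to the constant term and the weights of the top layer.*

*This holds even if polynomially many examples of the novel task are allowed.*

*Proof.* See Appendix D. $\square$

## 3. The Algorithms

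### 3.1 Unknown Links

Both algorithms handle the links by discretizing the predicted mean label. Let $1/\kappa$ be a positive integer, and put

$$A:=32L/\kappa^2,\qquad \beta:=\kappa^4/35,\qquad \Gamma:=\beta\mathbb Z\cap[-1,1].$$

For $a\in\Gamma$, define $\Lambda_a(p):=\max(0,\,1-|p-a|/\beta)$. These functions sum to one on $[-1,1]$, and $|\Gamma|\le71\kappa^{-4}$. The next lemma says that their span contains an adequate inverse of every link, even a discontinuous one.

**Lemma 5.** *For every link $\sigma$ there are numbers $\theta_\sigma(a)\in[-A,A]$, $a\in\Gamma$, and a function $\Omega_\sigma\ge0$ such that $\vartheta_\sigma(p):=\sum_a\theta_\sigma(a)\Lambda_a(p)$ satisfies*

$$(\sigma(u)-p)\,(u-\vartheta_\sigma(p))\ \ge\ \kappa\,|\sigma(u)-p|-\Omega_\sigma(u)\tag{4}$$

*for all $u\in\mathbb R$ and $p\in[-1,1]$. In an $L$-smoothed environment, every $x\in X$ satisfies*

$$\mathbb E_Q\,\Omega_\sigma(\alpha\cdot\Phi(x))\le4L\kappa^2.\tag{5}$$

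*Proof.* See Appendix A.1. $\square$

### 3.2 Learning the Features

Put $D:=2r$ and $J:=D^2$. Let $\mathbf y:=(y_1,\dots,y_n)/\sqrt n$ be the normalized label vector of an input, and let

$$S:=\left(\mathbf y,\ \mathbf y\mathbf y^\top,\ \mathbf y^{\otimes D}\right).$$

Each coordinate of $S$ involves at most $D$ labels.

Let $\mathcal T$ be the set of symmetric tensors of order $D$ on $\mathbb R^n$ which, viewed as $n^r\times n^r$ matrices, are positive semidefinite and have trace at most one. Such tensors have norm at most one. The vector $S$ always lies in the compact convex set

$$\mathcal K:=[-n^{-1/2},n^{-1/2}]^n\times\{M\in\mathbb R^{n\times n}:\|M\|\le1\}\times\mathcal T .$$

A *predictor* is a map $F=(\psi,M,T)\colon X\to\mathcal K$. Its prediction of the mean label of task $t$ is $p_t:=\sqrt n\,\psi_t\in[-1,1]$.

**Definition 3.** *A* test *$\chi(x,F)$ is a monomial of degree at most $2J+1$ in the coordinates of $x$ and $F$, either alone or multiplied by one function $\Lambda_a(p_t)$. A predictor is* $\tau$-calibrated *if*

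$$\left|\mathbb E\left[(S_j-F_j(x))\,\chi(x,F(x))\right]\right|\le\tau\tag{6}$$

*for every coordinate $j$ and every test $\chi$.*

There are polynomially many tests, and each is bounded by one. The algorithm starts from $F\equiv0$ and repeats the following steps.

1. Using fresh inputs, estimate every expectation in (6) to within $\tau/4$.
2. If all estimates have absolute value at most $3\tau/4$, stop and output $\psi$.
3. Otherwise choose a pair $(j,\chi)$ that violates this bound. Add $\pm(\tau/2)\chi(x,F(x))$ to $F_j(x)$, using the sign of the estimate, and project the result onto $\mathcal K$.

The predictor is stored as its list of updates and evaluated by replaying them.

**Lemma 6.** *Let $0<\tau<1$. With probability at least $1-\delta/5$, the algorithm reaches a $\tau$-calibrated predictor after at most $24/\tau^2$ updates. Its sample size and running time are polynomial in $n,d,1/\kappa,1/\tau$ and $\log(1/\delta)$.*

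*Proof.* See Appendix A.2. $\square$

The values of $n,\kappa$ and $\tau$ that give Theorem 2 are chosen in Appendix B.

### 3.3 Learning a Novel Task

Define $\Xi(x,p):=(\Lambda_a(p)\psi(x))_{a\in\Gamma}$, a vector of norm at most one. Start with $v_0:=0$. For $j=1,\dots,m$, consider the continuous piecewise linear function $p\mapsto\langle v_{j-1},\Xi(x,p)\rangle$ on $[-1,1]$.

If it is nonnegative at $1$, put $h_j(x):=1$. Failing that, if it is nonpositive at $-1$, put $h_j(x):=-1$. In the remaining case let $h_j(x)$ be its smallest zero. Then use the $j$th example $(x_j,y_j)$ to set

$$v_j:=v_{j-1}+(y_j-h_j(x_j))\,\Xi(x_j,h_j(x_j)).$$

The output is $h:=\frac1m\sum_jh_j$.

### 3.4 Discussion

Here is an informal outline of the proof of Theorem 2. By Lemma 1, each unit $\phi$ corresponds to two linear functions of $\mathbf y$ whose values are close to $(\rho,\rho\phi)$. A nonnegative form in two variables is a sum of squares. So, restricted to these two functions, $T(x)$ behaves like the moment tensor of a nonnegative measure on pairs $(z_0,z)$.

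Calibration forces the ratio $z/z_0$ to lie near the candidates of the unit. By (1), no candidate scores higher than the true value. If the true and predicted scores had the same mean, the prediction would therefore have to be correct. They cannot be compared directly, since one carries the factor $\rho^D$ and the other carries the predicted moment $\nu$ of $z_0^D$. We multiply each by the other's factor. The difference of the two products is still nonnegative, and it is antisymmetric in the truth and the prediction, so calibration makes its mean vanish.

This recovers the units, and then the training tasks, wherever $\nu$ is not small. The last step shows that the predictor cannot escape by making $\nu$ small on the difficult inputs. It uses the predicted covariance of the labels to identify those inputs.

## 4. Conclusion

Related tasks can change the computational complexity of learning as well as its sample complexity. In a smoothed and sensitive environment with shared inputs, the constant-depth networks of Definition 1 yield a useful bias in polynomial time, under any input distribution. The same tasks, taken one at a time, can be as hard as DNF formulas.

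Several restrictions remain.

- **Separate inputs.** We need $2r$ labels on each training input. The theorems do not cover Baxter's general sampling scheme, in which every task has its own inputs.
- **Other hidden units.** The output links are arbitrary monotone functions, but the hidden units must satisfy Definition 1. Logistic hidden units and thresholds without a margin are not covered.
- **Practical algorithms.** Our exponents are large, and they grow exponentially with the depth. We prove nothing about gradient descent on the original network.

## Appendix A. Proofs of the Lemmas in Section 3

### A.1 Proof of Lemma 5

Let $\theta^\circ(a):=\sup\{u:\sigma(u)\le a\}\in[-\infty,\infty]$, and let $\theta_\sigma(a)$ be this number clipped to $[-A,A]$. Put $\omega(u):=\sigma(u+\kappa)-\sigma(u-\kappa)$. We first show that

$$(\sigma(u)-a)(u-\theta_\sigma(a))\ge\kappa|\sigma(u)-a|-\kappa\,\omega(u)-16u^2/A.\tag{7}$$

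Suppose that $|u|\le A-1$. Then $u-\theta_\sigma(a)$ has the sign of $u-\theta^\circ(a)$, so the left side is nonnegative. If $|u-\theta_\sigma(a)|\ge\kappa$, this gives (7). Otherwise no clipping has occurred and $\sigma(u-\kappa)\le a\le\sigma(u+\kappa)$. Then $|\sigma(u)-a|\le\omega(u)$, and the right side of (7) is nonpositive.

Suppose instead that $|u|>A-1\ge A/2$. The left side is at least $-2(|u|+A)\ge-6|u|$, while $\kappa|\sigma(u)-a|\le2|u|$. Since $8|u|\le16u^2/A$, (7) follows.

If $\Lambda_a(p)>0$ then $|p-a|\le\beta$. Replacing $\sigma(u)-a$ by $\sigma(u)-p$ on both sides of (7) therefore costs at most $\beta(|u|+A+1)$. Averaging with weights $\Lambda_a(p)$ proves (4), with

$$\Omega_\sigma(u):=\kappa\,\omega(u)+16u^2/A+\beta(|u|+A+1).$$

Now let $u=\alpha\cdot\Phi(x)$. Given $(\alpha^\circ,\sigma)$, it is Gaussian with density at most $L/2$. Monotonicity gives $\int\omega\le4\kappa$, so $\mathbb E\,\omega(u)\le2L\kappa$. Also $\mathbb Eu^2\le2L^2$. The three terms of $\Omega_\sigma(u)$ thus have means at most $2L\kappa^2$, $L\kappa^2$ and $L\kappa^2$. $\square$

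### A.2 Proof of Lemma 6

By Hoeffding's inequality and a union bound, polynomially many inputs make all estimates accurate in the first $24/\tau^2+1$ rounds, with the stated probability. We abort if more rounds are needed. Assume that the estimates are accurate. If the algorithm stops, then (6) holds.

At an update, the chosen expectation has absolute value at least $\tau/2$. The additive step therefore reduces $\mathbb E\|S-F(x)\|^2$ by at least

$$2\cdot\frac\tau2\cdot\frac\tau2-\frac{\tau^2}4=\frac{\tau^2}4.$$

Exact projection does not increase the distance to $S\in\mathcal K$. We use instead a point of $\mathcal K$ within $\tau^2/56$ of the exact projection. Since $\mathcal K$ has diameter at most $2\sqrt3$, this costs at most $\tau^2/8$. The initial value of $\mathbb E\|S-F(x)\|^2$ is $3$, which gives the bound on the number of updates.

It remains to compute the approximate projection. This is elementary for the first two factors of $\mathcal K$. For $\mathcal T$, we symmetrize and then minimize a convex quadratic under semidefinite constraints. Within the space of symmetric tensors, $\mathcal T$ contains a ball of inverse-polynomial radius about a known multiple of the Gaussian moment tensor. Indeed, a standard Gaussian $g\in\mathbb R^n$ satisfies $\mathbb E\|g\|^{2r}\le(n+2r)^r$, and $\mathbb E\langle H,g^{\otimes r}\rangle^2\ge r!\,\|H\|^2$ for every symmetric $H$. The ellipsoid method therefore finds the required point deterministically in polynomial time (Grötschel, Lovász, & Schrijver, 1988). $\square$

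## Appendix B. Proof of Theorem 2

### B.1 Parameters and Conventions

In this appendix, $C$ denotes a quantity bounded by a polynomial in $k,W$ and $L$ that depends only on $r$ and $s$. Its value may change from line to line. It never depends on $n,\kappa,\tau$ or $\delta$.

The number $\kappa\le\delta$ is fixed in Section B.5. Define

$$\lambda_s:=\kappa^2,\qquad\lambda_{l-1}:=\lambda_l^{(D+1)(2J+1)}\quad(l=s,\dots,1),\qquad\eta:=\lambda_0,$$

and take $n:=\lceil100L^2(k+1)/(\delta\eta^2)\rceil$.

Write $\alpha_t,\sigma_t,g_t,f_t$ for the data of training task $t$, and put $u_t(x):=\alpha_t\cdot\Phi(x)$. Let $B$ be the matrix with columns $Lg_t/\sqrt n$. Each of the following statements fails with probability at most $\delta/5$ over the training tasks:

$$\|B\|_{\mathrm{op}}\le2L,\qquad \mathbb E_{x,\mathbf y}\|B\mathbf y-\rho\Phi\|^2\le\eta^2,\tag{8}$$

$$\frac1n\sum_t\|\alpha_t\|\le\frac{5L\sqrt{k+1}}\delta,\qquad\frac1n\sum_t\mathbb E_x\,\Omega_{\sigma_t}(u_t)\le\frac{20L\kappa^2}\delta.\tag{9}$$

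For the first, a standard Gaussian $(k+1)\times n$ matrix has operator norm above $\sqrt n+\sqrt{k+1}+a$ with probability at most $e^{-a^2/2}$ (Davidson & Szarek, 2001). Take $a=\sqrt n/2$.

For the second, fix $x$. By Lemma 1, $B\mathbf y$ is an average of $n$ independent vectors $Lg_ty_t$ with mean $\rho(x)\Phi(x)$. Its mean squared error is at most $L^2(k+1)/n$, and Markov's inequality applies. Markov's inequality also gives (9), by Definition 2 and (5).

From now on, fix tasks satisfying (8) and (9), and fix a $\tau$-calibrated predictor $F=(\psi,M,T)$. Expectations are over $x$ and the labels.

Call a random variable a *residual* if it is a linear combination of the variables $(S_j-F_j)\chi$ in (6). The coefficients of each residual used below are explicit expressions of constant degree in $\sqrt n$, $k^{\pm1/2}$, the entries of $B$ and $\alpha_t$, the numbers $\theta_{\sigma_t}(a)$, and the coefficients of the candidates and scores. By (8) and (9), their absolute values sum to at most a fixed polynomial $N_0$ in $n,k,W,L,1/\kappa$ and $1/\delta$. We take $\tau:=\eta/N_0$. Then

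$$\text{every residual used below has expectation in }[-\eta,\eta].\tag{10}$$

Let $b_0,\dots,b_k$ be the rows of $B$. Put $c_0:=b_0$ and $c_i:=\sqrt k\,b_i$ for $i\ge1$, and define

$$\nu(x):=\langle T(x),c_0^{\otimes D}\rangle,\qquad U_i(x):=\langle T(x),c_0^{\otimes(D-1)}\otimes c_i\rangle.$$

Both are linear in $T(x)$. We have $0\le\nu\le C$ and $|U_i|\le C$.

### B.2 The Hidden Units

Fix a unit $\phi=\phi_i$ with candidates $\ell_j$ and score $q$. For each $x$, define two forms of degree $D$ in the variables $(z_0,z)$:

$$\hat q_x(z_0,z):=z_0^D\,q(w,z/z_0),\qquad P_x(z_0,z):=\prod_{j=1}^r(z-\ell_j(w)z_0)^2.$$

Their coefficients are polynomials in $w$ of degree at most $J$ and weight at most $C$.

**Lemma 7.** *For every $x\in X$, $0<\zeta\le1$ and $(z_0,z)\in\mathbb R^2$,*

$$\left|z_0^{D-1}(z-\phi z_0)\right|\ \le\ q(w,\phi)z_0^D-\hat q_x(z_0,z)+C\left(\zeta\,(z_0^2+z^2)^r+\zeta^{-D}P_x(z_0,z)\right).\tag{11}$$

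*Proof.* By homogeneity, assume that $z_0^2+z^2=1$. Choose $j$ to minimize $e:=|z-\ell_jz_0|$. Then $e^D\le P_x$. Considering the cases $e\le\zeta$ and $e>\zeta$ gives $e\le\zeta+\zeta^{-D}P_x$.

At the point $(z_0,\ell_jz_0)$, inequality (11) holds without its last term, because it is then (1) multiplied by $z_0^D$. For second arguments in $[-W,W]$, the left side is $1$-Lipschitz in that argument and $\hat q_x$ is $DW^D$-Lipschitz. Moving from $\ell_jz_0$ to $z$ therefore costs at most $(1+DW^D)e$. $\square$

**Lemma 8.** *If $\phi_i$ lies in layer $l$, then $\mathbb E|U_i-\nu\phi_i|\le C\lambda_l$.*

*Proof.* We use induction on $l$. Assume the bound for all earlier layers; for $l=1$ there is nothing to assume.

*Positivity.* Define a linear functional on forms of degree $D$ in $(z_0,z)$ by

$$T[z_0^{D-a}z^a]:=\langle T(x),\,c_0^{\otimes(D-a)}\otimes c_i^{\otimes a}\rangle.$$

Its value on each monomial is at most $C$ in absolute value. Since $T(x)$ is symmetric and positive semidefinite, the functional is nonnegative on squares. Every nonnegative real form in two variables is a sum of squares, so it is nonnegative on all nonnegative forms. Applying it to (11), with each choice of sign on the left, gives

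$$|U_i-\nu\phi|\le q(w,\phi)\,\nu-T[\hat q_x]+C\left(\zeta+\zeta^{-D}\,T[P_x]\right).\tag{12}$$

The Cauchy–Schwarz inequality for this functional gives $U_i^2\le T[z_0^D]\,T[z_0^{D-2}z^2]\le C\nu$. Hence

$$|U_i-\nu\phi|^2\le C\nu.\tag{13}$$

*Calibration.* Put $Z^*:=(\rho,\rho\phi)$. Let $G$ and $G'$ be monomials of degree $D$ in $(z_0,z)$. Let $\pi(w)$ be a polynomial of degree at most $J$ and weight at most $C$, and let $R$ be either $1$ or $T[G']$. We claim that

$$\left|\mathbb E\left[\nu^J\pi(w)\,R\,\big(G(Z^*)-T[G]\big)\right]\right|\le C\lambda_{l-1}.\tag{14}$$

We make two substitutions, in which every factor is bounded by $C$. First replace $Z^*$ by $Z:=(c_0\cdot\mathbf y,\ c_i\cdot\mathbf y)$. By (8), this changes the expectation by at most $C\eta$.

Next, $\nu^J\pi(w)$ is a polynomial in $x$, $\nu$ and the products $\nu\phi_j$, where $\phi_j$ ranges over the earlier layers. Replace each $\nu\phi_j$ by $U_j$. By the induction hypothesis, this changes the expectation by at most $C\lambda_{l-1}$.

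Now $G(Z)-T[G]$ is a linear function of $\mathbf y^{\otimes D}-T$. It is multiplied by a polynomial of degree at most $J$ in $x$ and at most $J+1$ in $T$. The product is a residual, so (10) proves (14).

*Comparing the scores.* Since $\phi$ is one of the candidates, $P_x(Z^*)=0$. Expanding $P_x$ in monomials and applying (14) gives

$$\mathbb E\left[\nu^J\,T[P_x]\right]\le C\lambda_{l-1}.\tag{15}$$

Since $\hat q_x(Z^*)=\rho^Dq(w,\phi)$, we also have the identity

$$\rho^D\big(q(w,\phi)\nu-T[\hat q_x]\big)=\big(\hat q_x(Z^*)-T[\hat q_x]\big)\,\nu-\big(\rho^D-\nu\big)\,T[\hat q_x].\tag{16}$$

Here $\nu=T[z_0^D]$, and $\rho^D$ is the value of $z_0^D$ at $Z^*$. After multiplication by $\nu^J$, each term on the right of (16) is therefore a sum of at most $D+1$ expressions covered by (14).

Multiply (12) by $\nu^J\rho^D$ and take expectations. Using $1/L\le\rho\le L$, $T[P_x]\ge0$, (15) and (16), we obtain

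$$\mathbb E\left[\nu^J|U_i-\nu\phi|\right]\le C\left(\lambda_{l-1}+\zeta+\zeta^{-D}\lambda_{l-1}\right).$$

Choose $\zeta:=\lambda_l^{2J+1}$, so that $\lambda_{l-1}=\zeta^{D+1}$ and the right side is at most $C\zeta$. By (13),

$$\mathbb E|U_i-\nu\phi|^{2J+1}\le C\,\mathbb E\left[\nu^J|U_i-\nu\phi|\right]\le C\lambda_l^{2J+1}.$$

Jensen's inequality completes the induction. $\square$

### B.3 The Training Tasks

Put $\mathbf f:=(f_1,\dots,f_n)/\sqrt n$.

**Lemma 9.** $\mathbb E\left[\nu\,\|\mathbf f-\psi\|\right]\le C\sqrt{\kappa/\delta}$.

*Proof.* Let $\mathbf U:=(\nu,U_1/\sqrt k,\dots,U_k/\sqrt k)$. Lemma 8 gives $\mathbb E\|\mathbf U-\nu\Phi\|\le C\kappa^2$. For each $t$, the variable

$$(y_t-p_t)\big(\alpha_t\cdot\mathbf U-\vartheta_{\sigma_t}(p_t)\,\nu\big)$$

is a residual. Its expectation is unchanged when $y_t$ is replaced by $f_t$. Its second factor equals

$$\nu\,\big(u_t-\vartheta_{\sigma_t}(p_t)\big)+\alpha_t\cdot(\mathbf U-\nu\Phi).$$

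Since $0\le\nu\le C$, (4) and (10) give

$$\kappa\,\mathbb E\big[\nu|f_t-p_t|\big]\le\eta+C\,\mathbb E\,\Omega_{\sigma_t}(u_t)+C\kappa^2\|\alpha_t\|.$$

Average over $t$ and use (9). As $\|\mathbf f-\psi\|^2\le\frac2n\sum_t|f_t-p_t|$, this yields $\mathbb E[\nu\|\mathbf f-\psi\|^2]\le C\kappa/\delta$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### B.4 Removing the Factor $\nu$

Let $V:=M-\psi\psi^\top$ be the predicted covariance of the labels. It satisfies $\|V\|\le2$.

**Lemma 10.** $\mathbb E\|V\|^2\le C\sqrt{\kappa/\delta}$.

*Proof.* We bound $\mathbb E[\nu\|V\|^2]$ from both sides. The variable $\nu\langle V,\mathbf y\mathbf y^\top-M\rangle$ is a residual, so

$$\mathbb E\big[\nu\|V\|^2\big]\le\eta+\mathbb E\big[\nu\,\langle V,\ \mathbf y\mathbf y^\top-\psi\psi^\top\rangle\big].$$

The labels are independent given $x$. Hence $\mathbb E[\mathbf y\mathbf y^\top\mid x]$ differs from $\mathbf f\mathbf f^\top$ by a diagonal matrix of norm at most $n^{-1/2}\le\eta$. Also $\|\mathbf f\mathbf f^\top-\psi\psi^\top\|\le2\|\mathbf f-\psi\|$. Lemma 9 now gives

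$$\mathbb E\big[\nu\|V\|^2\big]\le C\sqrt{\kappa/\delta}.$$

On the other hand, $\|V\|^2$ has degree four in $F$, so $\big((c_0\cdot\mathbf y)^D-\nu\big)\|V\|^2$ is a residual. By (10), (8) and sensitivity,

$$\mathbb E\big[\nu\|V\|^2\big]\ge\mathbb E\big[\rho^D\|V\|^2\big]-C\eta\ge L^{-D}\,\mathbb E\|V\|^2-C\eta.$$

Combining the two bounds proves the lemma. $\square$

### B.5 Completing the Proof

Expanding the square gives

$$\|B(\mathbf y-\psi)\|^2=\langle B^\top B,V\rangle+\Big(\langle B^\top B,\ \mathbf y\mathbf y^\top-M\rangle-2\langle B(\mathbf y-\psi),B\psi\rangle\Big).$$

The expression in parentheses is a residual, and $\|B^\top B\|\le4L^2\sqrt{k+1}$. By Lemma 10, $\mathbb E\|B(\mathbf y-\psi)\|^2\le C(\kappa/\delta)^{1/4}$. Together with (8), this gives

$$\mathbb E\|B\psi-\rho\Phi\|^2\le C(\kappa/\delta)^{1/4}.$$

We may assume $C\ge1$. Choosing $1/\kappa:=\lceil C^4/(\delta\xi^8)\rceil$ proves (2). Since $r$ and $s$ are constants, $1/\kappa$, $1/\eta$, $n$ and $1/\tau$ are polynomially bounded, and Lemma 6 bounds the cost. The four statements in (8) and (9) and the conclusion of Lemma 6 hold together with probability at least $1-\delta$. $\square$

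## Appendix C. Proof of Theorem 3

Run the algorithm of Section 3.3 with $1/\kappa:=\lceil12L^3/\varepsilon\rceil$. The choice of $h_j$ ensures that

$$(y-h_j(x))\,\langle v_{j-1},\Xi(x,h_j(x))\rangle\le0$$

for all $x$ and $y=\pm1$. Hence $\|v_j\|^2\le\|v_{j-1}\|^2+4$, and $\|v_m\|\le2\sqrt m$.

Let $(\alpha,\sigma)$ be the novel task. Put $u:=\alpha\cdot\Phi$ and $\Delta:=B\psi-\rho\Phi$. Let $N$ be the vector whose block $a\in\Gamma$ is $B^\top(\alpha-\theta_\sigma(a)e_0)$, where $e_0$ is the unit vector of coordinate $0$. Then

$$\langle N,\Xi(x,p)\rangle=\rho\,\big(u-\vartheta_\sigma(p)\big)+\alpha\cdot\Delta-\vartheta_\sigma(p)\Delta_0.$$

By (4) and $1/L\le\rho\le L$, every $p\in[-1,1]$ satisfies

$$(f-p)\langle N,\Xi(x,p)\rangle\ge\frac\kappa L|f-p|-L\,\Omega_\sigma(u)-2|\alpha\cdot\Delta|-2A\|\Delta\|.\tag{17}$$

The function $h_j$ depends only on the first $j-1$ examples. Therefore

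$$\frac1m\sum_{j=1}^m\mathbb E\big[(f(x)-h_j(x))\,\langle N,\Xi(x,h_j(x))\rangle\big]=\frac{\mathbb E\langle N,v_m\rangle}m\le\frac{2\,\mathbb E\|N\|}{\sqrt m}.$$

The task is independent of $x$ and $\psi$, so $\mathbb E|\alpha\cdot\Delta|\le L\xi$. Combining these facts with (5), (17) and convexity gives

$$\mathbb E|f-h|\le4L^3\kappa+\frac{2L(L+A)\,\xi}\kappa+\frac{2L\,\mathbb E\|N\|}{\kappa\sqrt m}.$$

The first term is at most $\varepsilon/3$. The second is at most $66L^2\xi/\kappa^3\le\varepsilon/3$, because $\kappa\ge\varepsilon/(13L^3)$. Finally,

$$\mathbb E\|N\|\le2L\sqrt{|\Gamma|}\,\big(L\sqrt{k+1}+A\big)=O\big(L^2\sqrt k\,\kappa^{-4}\big).$$

The third term is thus at most $\varepsilon/3$ for some $m=O(kL^6\kappa^{-10}\varepsilon^{-2})=O(k(L^3/\varepsilon)^{12})$. $\square$

## Appendix D. Proof of Theorem 4

Let $f^*\colon\{\pm1\}^d\to\{\pm1\}$ be a DNF formula with $k$ terms, and let $\mu$ be arbitrary. Let $\phi_i$ equal $1$ when term $i$ is satisfied and $-1$ otherwise. These are threshold units of weight $O(d)$.

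Let $K(x):=\sum_i(1+\phi_i(x))/2$ count the satisfied terms. For $0\le\theta\le k$ we can write $K(x)-\theta=\alpha^\circ\cdot\Phi(x)$ with $\|\alpha^\circ\|\le k$. Take $L:=50(k+d)$, $\sigma=\operatorname{sign}$ and $\alpha=\alpha^\circ+g/L$. Every distribution of $\theta$ gives an $L$-smoothed environment.

By Gaussian concentration, $\|g\|\le L/3$ except with probability $e^{-L}$. In that case $|g\cdot\Phi(x)|/L<1/2$ for all $x$, so a task with $\theta=1/2$ has $f=f^*$.

*Part 1.* Let $\theta=1/2$ with probability $0.99$, and otherwise let $\theta$ be uniform on $\{0,\dots,k\}$. Every value of $\theta$ contributes nonnegatively to $\rho(x)$. The value $\theta=K(x)$ contributes

$$\frac{0.01}{k+1}\cdot\frac L{\sqrt\pi}\ge\frac1L.$$

So the environment is $L$-sensitive, and $f=f^*$ with probability at least $0.98$.

*Part 2.* Let $\theta=1/2$ always. Except with probability at most $ne^{-L}$, all $n$ training tasks equal $f^*$. Since $n$ is polynomial in $d+k$, this probability tends to zero. The training phase can thus be simulated from examples of $f^*$.

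*Part 3.* Add the second-layer threshold unit $f^*=\operatorname{sign}(2K-1)$. Use the tasks $\operatorname{sign}(g_0+g_1f^*(x))$, where $g_0$ and $g_1$ are independent standard Gaussians. The constant term and the top weight are perturbed as required, the second-moment bound holds, and $\rho\equiv1/\sqrt\pi$. All these tasks can be simulated from examples of $f^*$. A task equals $f^*$ when $g_1>|g_0|$, which has probability $1/4$.

In each case, simulate the training phase if there is one, and present $f^*$ as the novel task. A task drawn from $Q$ equals $f^*$ with probability at least $1/4$, so (3) implies $\mathbb E|h-f^*|\le4/50$. By Markov's inequality, and allowing for failure of the training phase, $\operatorname{sign}h$ has error at most $1/4$ with probability greater than $1/2$ once $d+k$ is large. This holds for every $\mu$. Boosting (Schapire, 1990) then gives a polynomial-time PAC learner for DNF formulas, a contradiction. $\square$
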